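# Consistent polygonal Markov fields on balanced tessellations forget their boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreiber and van Lieshout constructed binary polygonal fields on line tessellations that are Markov, exactly solvable, and consistent on convex domains with free boundary. We show that the Markov specification determines these fields. Suppose that the line activities are bounded away from 0 and 1, and that at large scales the number of lines separating two points is comparable to their distance. Then any admissible boundary condition outside a large disc of radius $R$ changes probabilities in the concentric disc of radius $cR$ by a relative error of at most $e^{-cR}$, for some $c>0$. In particular, the Gibbs measure is unique. The result covers the square lattice and almost every realisation of a non-degenerate stationary Poisson line process, and the exponential order is optimal. No high temperature, monotonicity or periodicity assumption is made.

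## 1 Introduction

Markov random fields have served as priors for image segmentation since Geman & Geman (1984) and Besag (1986). Such a prior is described by local conditional distributions and used in a bounded window. One therefore wants to know whether the local rules determine the field, and how far into the window the boundary is felt.

The polygonal fields of Arak (1982) and Arak & Surgailis (1989) are priors for which a good deal can be computed exactly. Schreiber & van Lieshout (2010, Theorem 1) built two-colour analogues on a fixed tessellation by lines. They proved consistency and a Markov property, and found the partition function and the law of a linear section. Van Lieshout (2013) extended these results to more colours and to vertices of degree three and four. On the square lattice the fields are unilateral models of the kind studied by Pickard (1980) and Goutsias (1989).

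These theorems concern convex domains with free boundary. They produce one whole plane field with the prescribed conditional distributions, and leave open whether there are others. In the continuum, Schreiber (2008) proved exponential decay of correlations for consistent fields with two edge directions. Schreiber (2005) proved uniqueness of the contour law at low temperature, away from the consistent regime, among states without infinite contours. In a related setting, Marcovici & Taati (2026) proved exponential ergodicity of positive-rate cellular automata that preserve a Bernoulli measure. None of these results controls a consistent field whose colours are prescribed all around a domain. Such a prescription has exponentially small probability, and in the dynamic representation it fixes the future as well as the past.

Our purpose is to strengthen the theorem of Schreiber & van Lieshout so that it covers arbitrary admissible boundary conditions. We assume that the activities are bounded away from 0 and 1 and that the tessellation is *balanced*, a coarse condition defined in Section 3. Consistency then holds deep inside domains of any shape, with an exponentially small relative error. Distant parallel linear sections are independent up to such an error, and the Markov specification has exactly one Gibbs measure. To our knowledge this is new even on the square lattice. The proof also covers van Lieshout's two-colour fields with crossings, provided corners have positive weight.

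The main idea is to insert a complex parameter $z$ into the dynamic representation. At $z=1$ we have the polygonal field. At $z=0$ we have heat-bath updates of an Ising chain, whose memory is easy to bound. The updates are $L^2$ contractions on a disc of radius greater than one, so estimates near $z=0$ carry over to $z=1$. The use of subharmonicity to propagate exponential decay goes back to Penrose & Lebowitz (1974), and our operator estimate is in the spirit of Stein (1956). The description of heat-bath updates on a chain by copying and noise is classical, see Glauber (1963) and Liggett (1985). Ratio mixing for lattice models was studied by Alexander (1998).

The paper is organised as follows. Section 2 recalls the model and Section 3 states the theorem. The complex dynamics are constructed in Section 4 and applied to parallel sections in Section 5. Section 6 gives a rough bound on the effect of a boundary condition, which Section 7 turns into exponential decay. Examples and a discussion close the paper.

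## 2 Consistent polygonal fields and boundary conditions

Let $\mathcal T$ be a *regular linear tessellation*, that is, a locally finite family of lines no three of which are concurrent. Their intersection points are called *nodes*, and the components of their complement *cells*. A colouring $\sigma$ gives each cell a colour, $+1$ (black) or $-1$ (white). For $A\subseteq\mathbb R^2$ we write $\sigma_A$ for the colours of the cells meeting $A$. A segment of $\mathcal T$ is *active* if it separates different colours.

Fix activities $\pi_l\in(0,1)$, $l\in\mathcal T$, and a parameter $\alpha\in(0,1]$. The weight of a node $n=l_1\cap l_2$ depends on which of its four segments are active:

$$
w_n(\sigma)=\begin{cases}
1-\alpha\pi_{l_1}\pi_{l_2}&\text{none,}\\
1-\alpha\pi_{l_2}&\text{just the two on } l_1,\\
1-\alpha\pi_{l_1}&\text{just the two on } l_2,\\
\alpha\sqrt{\pi_{l_1}\pi_{l_2}}&\text{one on each line,}\\
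1-\alpha&\text{all four (an X-node).}
\end{cases}
$$

A colouring is *admissible* if all its weights are positive. For colours $a,b$ put

$$
P_l(a,b)=\tfrac12(1+t_l\,ab),\qquad t_l=\frac{1-\pi_l}{1+\pi_l}.
$$

Thus $P_l$ changes the colour with probability $\pi_l/(1+\pi_l)$.

A polygon or polygonal path is in *general position* if its sides contain no node and its vertices lie on no line. For a convex polygon $D$ in general position, the consistent polygonal field has law

$$
\mu(\sigma_D)=\frac12\prod_{n\in D}w_n(\sigma)\prod_{l\in\mathcal T}\ \prod_{x\in l\cap\partial D}\sqrt{P_l(\sigma_{x-},\sigma_{x+})},\tag{1}
$$

where $\sigma_{x\pm}$ are the colours on the two sides of $l$ at $x$.

For $\alpha=1$, X-nodes are forbidden and (1) is the field of Schreiber & van Lieshout (2010). To see this, split the activity of each edge in their formula (7) into two square roots, one for each endpoint. In the same way, for general $\alpha$, (1) is the field of van Lieshout (2013) with $k=2$ and $\alpha_V=\alpha$. The only result we need from these papers is that the expressions (1) are probability distributions and are the marginals of one whole plane law $\mu$ (Theorem 1 in each).

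Let $\Lambda$ be a finite set of bounded cells and $\xi$ an admissible colouring. The field in $\Lambda$ with boundary condition $\xi$ is

$$
\mu_\Lambda^\xi(\sigma)\ \propto\ \mathbf 1\{\sigma=\xi\text{ off }\Lambda\}\prod_{n\text{ adjacent to }\Lambda}w_n(\sigma).
$$

A *Gibbs measure* is a law on admissible colourings with these conditional distributions. By (1), $\mu$ is a Gibbs measure. Moreover, on $\Lambda$ the law $\mu_\Lambda^\xi$ is $\mu$ conditioned to agree with $\xi$ on the finitely many outside cells that share a node with $\Lambda$, and this event has positive probability. Formula (1) also gives the Markov property: given $\sigma_{\partial D}$, the colours inside and outside $D$ are independent.

## 3 Consistent polygonal fields on balanced tessellations

Write $B(o,r)$ for the open disc of centre $o$ and radius $r$, and $B(r)=B(0,r)$. For points $x,y$ on no line, let $d(x,y)$ be the number of lines separating them. We call $\mathcal T$ *$\lambda$-balanced at scale $R$* if all such points of $B(R)$ satisfy

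$$
\lambda^{-1}|x-y|-R^{1/3}\le d(x,y)\le\lambda|x-y|+R^{1/3}.\tag{2}
$$

We call $\mathcal T$ *balanced* if, for some $\lambda$, this holds for all large $R$.

**Theorem 1** *For every $\delta\in(0,1/2]$ and $\lambda\ge1$ there are $c\in(0,1/2)$ and $R_0$ such that the following holds. Let $\alpha\in[\delta,1]$ and $\pi_l\in[\delta,1-\delta]$ for all $l$. If $R\ge R_0$ and $\mathcal T$ is $\lambda$-balanced at scale $R$, then $\mu$ has the following three properties.*

**Ratio mixing:** *If the event $E$ is determined by $\sigma_{B(cR)}$ and the event $F$ by the cells not contained in $B(R)$, then*

$$
|\mu(E\cap F)-\mu(E)\mu(F)|\le e^{-cR}\mu(E)\mu(F).
$$

**Consistency under boundary conditions:** *Let $\Lambda$ be a finite set of bounded cells that includes all cells contained in $B(R)$. For every admissible $\xi$ and every $E$ as above,*

$$
|\mu_\Lambda^\xi(E)-\mu(E)|\le e^{-cR}\mu(E).
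$$

**Parallel linear sections:** *Let $\Gamma,\Gamma'$ be opposite sides, at distance $h\ge R^{2/5}$, of a rectangle in general position in $B(R/2)$. For all colourings $x$ of $\Gamma$ and $y$ of $\Gamma'$,*

$$
\left|\frac{\mu(\sigma_\Gamma=x,\ \sigma_{\Gamma'}=y)}{\mu(\sigma_\Gamma=x)\,\mu(\sigma_{\Gamma'}=y)}-1\right|\le e^{-ch}.\tag{3}
$$

*Under the same assumptions on $\alpha$ and the activities, we also have:*

**Uniqueness:** *If $\mathcal T$ is balanced, then $\mu$ is the only Gibbs measure, and its tail $\sigma$-field is trivial.*

The denominator in (3) is given explicitly by (4) below. Hence (3) also extends solvability. The partition function of the rectangle with arbitrary colours prescribed on $\Gamma$ and $\Gamma'$ equals the known free partition function times this denominator, up to relative error $e^{-ch}$.

The proof occupies Sections 4–7. Throughout, $c$ and $C$ are positive constants that depend only on $\delta,\lambda$ and may change from line to line, and $R$ is large in terms of $\delta,\lambda$. Auxiliary figures lie in $B(R/2)$. Except for the polygon in Lemma 5, whose sides lie on lines of $\mathcal T$, they are put in general position by an arbitrarily small motion.

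We use two consequences of (2).

- A cell meeting $B(R/2)$ lies in $B(R)$ and has diameter at most $\lambda R^{1/3}$. This follows from the lower bound and the convexity of cells.
- A disc in $B(R/2)$ of radius $r\ge R^{1/3}$ is hit by at most $Cr$ lines, so it meets at most $Cr^2$ cells and nodes. This follows from the upper bound, applied to the sides of a surrounding square.

## 4 Dynamic representation with a complex parameter

Let a path $\Gamma$ cross the lines $l_1,\dots,l_N$ in this order, repetitions allowed. On $\{\pm1\}^{N+1}$ define the probability measure

$$
m_\Gamma(x)=\frac12\prod_{i=1}^NP_{l_i}(x_{i-1},x_i).\tag{4}
$$

If $\Gamma$ is a straight segment, then $\sigma_\Gamma$ has law $m_\Gamma$, by (1) for a thin rectangle around $\Gamma$.

We uncover the field by moving a path $\Gamma_s$, $s\ge0$, in one of two ways. Both are variants of the generalised dynamic representation of Schreiber (2008) and Schreiber & van Lieshout (2010). In suitable coordinates:

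- a rectangle is swept by $\Gamma_s=[0,L]\times\{s\}$;
- an isosceles triangle is swept by the broken line $\Gamma_s$ from $(-L,0)$ through $(0,s)$ to $(L,0)$.

The list of cells along $\Gamma_s$ changes at finitely many moments, which we may take to be distinct after a small motion of the figure. At each moment at most one new cell appears. Since the swept region is convex, the conditional law of the new colour given all earlier ones is the ratio of the expressions (1) after and before that moment. This gives the following rules.

**(S1) Entry.** A line $l$ enters through an end of $\Gamma_s$. Next to the end colour $a$ we append $b$ with probability $P_l(a,b)$.

**(S2) Exit.** A line leaves through an end of $\Gamma_s$. The end colour is dropped from the list.

**(S3) Line birth.** The apex crosses a line $l$ that does not separate the ends of $\Gamma_s$. An entry $a$ is replaced by $(a,b,a)$ with probability $P_l(a,b)$.

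**(S4) Node.** The path passes $l_1\cap l_2$. Entries $(a,b,a')$, separated by $l_1,l_2$, become $(a,b',a')$, separated by $l_2,l_1$, with probability

$$
K_{a,a'}(b,b')=w_n\sqrt{\frac{P_{l_2}(a,b')P_{l_1}(b',a')}{P_{l_1}(a,b)P_{l_2}(b,a')}}.
$$

Entries and exits occur only for rectangles, and line births only for triangles. In both cases the base $\Gamma_0$ is coloured first, by a fair coin followed by steps (S1). The successive lists of colours form a Markov chain.

In (S4), the conditional laws of the middle entry under (4), before and after the step, are

$$
\rho(b)\propto P_{l_1}(a,b)P_{l_2}(b,a'),\qquad \rho'(b')\propto P_{l_2}(a,b')P_{l_1}(b',a').
$$

For $z\in\mathbb C$ replace $K$ at every node by

$$
K^z_{a,a'}(b,b')=(1-z)\rho'(b')+zK_{a,a'}(b,b').
$$

The product of the step weights defines a complex measure $\mu^z$ of total mass one on colourings of the swept figure. It is a polynomial in $z$, and $\mu^1=\mu$.

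We also define $\mu^z$ on a rhombus. We colour its long diagonal and then sweep the two triangles on either side of it. Again $\mu^1=\mu$, because by (1) the two halves are independent given the diagonal.

Each step acts on functions of the new list by summation against its weights. We regard it as an operator $L^2(m')\to L^2(m)$, where $m$ and $m'$ are the measures (4) before and after the step. Put $\theta=1-2\delta^2$.

**Lemma 1** *Let $|z|\le1/\theta$. Steps (S1), (S2) and (S4) carry $m$ to $m'$ and have norm at most $1$. Step (S3) has norm at most $\sqrt2$.*

**Proof** Steps (S1) and (S2) are Markov kernels carrying $m$ to $m'$, so Jensen's inequality applies. For (S3), note that $m'(\dots,a,b,a,\dots)=m(\dots,a,\dots)P_l(a,b)^2$ and

$$
\Big|\sum_bP_l(a,b)g(\dots,a,b,a,\dots)\Big|^2\le2\sum_bP_l(a,b)^2|g(\dots,a,b,a,\dots)|^2 .
$$

In (S4), the unchanged entries have the same law under $m$ and $m'$, because $P_{l_1}$ and $P_{l_2}$ commute. Fix these entries. Label the two values of $b$, and those of $b'$, by the set of lines among $l_1,l_2$ across which the colour changes. With these labels $\rho=\rho'$.

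- If $a=a'$, the labels are $\emptyset$ and $\{l_1,l_2\}$, and $\rho\propto(1,\pi_{l_1}\pi_{l_2})$. The kernel $K$ changes them with probabilities $\alpha\pi_{l_1}\pi_{l_2}$ and $\alpha$, respectively.
- If $a\ne a'$, the labels are $\{l_1\}$ and $\{l_2\}$, and $\rho\propto(\pi_{l_1},\pi_{l_2})$. The kernel changes them with probabilities $\alpha\pi_{l_2}$ and $\alpha\pi_{l_1}$, respectively.

So $K$ is reversible for $\rho$. Its second eigenvalue $\kappa$ is $1-\alpha-\alpha\pi_{l_1}\pi_{l_2}$ or $1-\alpha(\pi_{l_1}+\pi_{l_2})$, and in both cases $|\kappa|\le\theta$. The kernel $K^z$ has the same orthonormal eigenvectors, with eigenvalues $1$ and $z\kappa$. The claim follows. $\square$

For small real $z$ the dynamics can be described by instructions. The mean of $\rho'$ is $\beta a+\beta'a'$, where

$$
\beta=\frac{t_{l_2}(1-t_{l_1}^2)}{1-t_{l_1}^2t_{l_2}^2}\ge0,\qquad
\beta'=\frac{t_{l_1}(1-t_{l_2}^2)}{1-t_{l_1}^2t_{l_2}^2}\ge0,\qquad
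1-\beta-\beta'=\frac{2\pi_{l_1}\pi_{l_2}}{1+\pi_{l_1}\pi_{l_2}}\ge\delta^2 .
$$

Put $\gamma=\delta^2/2$ and $z_0=\gamma^2/16$, and let $z\in[0,z_0]$. To each cell we attach, independently, an instruction and an auxiliary uniform variable used to carry it out. For a cell created at a node the instructions are:

| instruction | probability | number of parents |
|---|---|---|
| toss a fair coin | $(1-z)(1-\beta-\beta')$ | 0 |
| copy $a$ | $(1-z)\beta$ | 1 |
| copy $a'$ | $(1-z)\beta'$ | 1 |
| sample from $K_{a,a'}(b,\cdot)$ | $z$ | 3 |

The *parents* are the cells whose colours the instruction reads. In (S1) and (S3), the new cell copies $a$ with probability $t_l$ and otherwise tosses a coin. The first cell tosses a coin. This produces the law $\mu^z$, and every cell tosses a coin with probability at least $\gamma$. The *ancestors* of a cell are the cell itself, its parents, their parents, and so on.

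**Lemma 2** *Let $z\in[0,z_0]$ and $r\ge2\lambda R^{1/3}$. Condition on any colouring of the whole figure that has positive $\mu^z$-probability. With conditional probability at least $1-e^{-cr}$, for every cell, all points of its ancestors are at distance less than $r$ from all its points.*

**Proof** The joint probability of instructions and colours is a product over cells, so the instructions are conditionally independent. At every step each colour has probability between $\gamma/2$ and $1$. By Bayes' formula, the coin has conditional probability at least $\gamma/2$, and the instruction with three parents has conditional probability at most $2z/\gamma$. The conditional mean number of parents is therefore at most

$$
1-\gamma/2+4z/\gamma\le1-\gamma/4 .
$$

Parents are created before their children. By induction, the mean number of chains of $n$ successive parents starting at a given cell is at most $(1-\gamma/4)^n$. There are at most $CR^2$ cells. Hence, except with probability $CR^2(1-\gamma/4)^{r/(4\lambda)}\le e^{-cr}$, all chains have fewer than $r/(4\lambda)$ steps.

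A cell and its parent are separated by at most two lines. So a cell and its ancestor are then separated by fewer than $r/(2\lambda)$ lines, and by (2) their points are at distance less than $r/2+\lambda R^{1/3}\le r$. $\square$

To pass from small $z$ to $z=1$ we use the two-constants theorem, see Ransford (1995).

**Lemma 3** *There is $\omega=\omega(\delta)\in(0,1)$ with the following property. If a polynomial $f$ satisfies $|f|\le A_0$ on $[0,z_0]$ and $|f|\le A_1$ on $\{|z|\le1/\theta\}$, then $|f(1)|\le A_0^\omega A_1^{1-\omega}$.*

**Proof** Apply the maximum principle to the subharmonic function $\log|f|$ on the slit disc $\{|z|<1/\theta\}\setminus[0,z_0]$. The exponent $\omega$ is the harmonic measure of the slit seen from the interior point $1$. $\square$

## 5 Parallel linear sections

For a rectangle, let $X$ and $Y$ be the lists of colours on its base and its top. Their laws $m$ and $m'$ are given by (4), and norms refer to these laws.

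**Lemma 4** *There is $p=p(\delta)\in(1,2)$ such that, for every rectangle of height $h\ge2\lambda R^{1/3}$ and all $f,g\ge0$,*

$$
|\operatorname{Cov}_\mu(f(X),g(Y))|\le Ce^{-ch}\|f\|_p\|g\|_p.\tag{5}
$$

**Proof** First let $z\in[0,z_0]$. By Lemma 1, $X$ and $Y$ have laws $m$ and $m'$ under $\mu^z$ as well. Let $G$ be the event that no cell on the top has an ancestor on the base. This event, and the value of $Y$ when it occurs, are determined by the variables attached to cells off the base. These variables are independent of $X$. Hence $\{X=x,Y=y\}\cap G$ has probability $m(x)u(y)$ for some function $u$.

Lemma 2 gives, with $\eta=e^{-ch}$,

$$
(1-\eta)\,\mu^z(X=x,Y=y)\le m(x)u(y)\le\mu^z(X=x,Y=y).
$$

Summing over $x$ gives $(1-\eta)m'(y)\le u(y)\le m'(y)$. Therefore

$$
|\mu^z(X=x,Y=y)-m(x)m'(y)|\le2\eta\,m(x)m'(y).
$$

For sets $A,A'$ of lists, put $q=m(A)m'(A')$. The polynomial $\mu^z(X\in A,Y\in A')-q$ is bounded by $2\eta q$ on $[0,z_0]$. By Lemma 1 it is bounded by $2\sqrt q$ for $|z|\le1/\theta$. Lemma 3 yields

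$$
|\mu(X\in A,Y\in A')-q|\le2\eta^\omega q^{(1+\omega)/2}.\tag{6}
$$

Choose $p$ with $2/(1+\omega)<p<2$. By Markov's inequality,

$$
\int_0^\infty m(f>t)^{(1+\omega)/2}\,dt\le C\|f\|_p,
$$

and likewise for $g$. Integrating (6) over the level sets of $f$ and $g$ proves (5). $\square$

**Proof of (3)** In the setting of Lemma 4, let $f$ be a probability density with respect to $m$, and put $Tf(Y)=\mathbb E[f(X)\mid Y]$. This is a probability density with respect to $m'$. Taking $g=Tf$ in (5) gives $\|Tf\|_2^2\le2\|f\|_p\|Tf\|_2$. By Hölder's inequality, $\|f\|_p\le\|f\|_2^{2-2/p}$. Thus

$$
\log\|Tf\|_2\le\log2+(2-2/p)\log\|f\|_2,\qquad\text{where }2-2/p<1.\tag{7}
$$

The same holds with base and top interchanged.

Now let $h\ge R^{2/5}$. Divide the rectangle into three layers of equal height, and divide each outer layer into $n=\lceil\log^2R\rceil$ equal slabs. Each slab has height at least $2\lambda R^{1/3}$. The lists on the successive cuts form a Markov chain. Let $X',Y'$ be the lists on the base and top of the middle layer, and put

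$$
f(X')=\frac{\mu(X=x\mid X')}{m(x)},\qquad g(Y')=\frac{\mu(Y=y\mid Y')}{m'(y)}.
$$

The density $f$ is obtained from $\mathbf 1_{\{x\}}/m(x)$, whose $L^2$ norm is at most $e^{CR}$, by applying the operators $T$ of $n$ slabs. By (7),

$$
\log\|f\|_2\le C+(2-2/p)^nCR\le C,
$$

and likewise for $g$. By the Markov property, the ratio in (3) equals

$$
\mathbb E[f(X')g(Y')]=1+\operatorname{Cov}_\mu(f(X'),g(Y')).
$$

Applying (5) to the middle layer completes the proof. $\square$

## 6 Black discs and frames

From now on $h=R^{2/5}$, and $M$ denotes a quantity of the form $\exp(CR^{4/5})$, whose constant $C$ may change. We shall join four rectangles into a frame by painting the corners black. When $\alpha=1$ this must be done without creating X-nodes.

**Lemma 5** *There is $C_1=C_1(\lambda)\ge1$ with the following property. Let $o$ lie on no line, let $r\ge h$, and suppose $B(o,C_1r)\subseteq B(R/2)$. Let $F$ be an event depending on finitely many cells that is preserved when cells contained in $B(o,C_1r)$ are painted black. Then*

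$$
\mu\big(F\cap\{\sigma_{B(o,r)}\text{ is black}\}\big)\ge e^{-Cr^2}\mu(F).
$$

**Proof** We first find a convex polygon $G$, with sides on lines of $\mathcal T$, such that $B(o,2r)\subseteq G\subseteq B(o,C_1r)$ and each vertex is at distance at least $cr$ from the sides not ending in it.

At most $Cr$ lines hit $B(o,2r)$. By (2), if $C_0$ is large enough, every point at distance $C_0r$ from $o$ and on no line is separated from this disc by a line of $\mathcal T$. Choose such lines for $k$ equally spaced points, where the constant $k$ makes their spacing less than $r$.

The intersection of the $k$ half-planes containing $B(o,2r)$ lies within distance $2C_0r$ of $o$. Otherwise, by convexity, it would contain a disc of radius $r$ centred at distance $C_0r$ from $o$, and hence one of the chosen points.

Rescale to $r=1$. Consider all $k$-tuples of half-planes that contain $B(o,2)$, have boundaries within distance $C_0$ of $o$, and have intersection within distance $2C_0$ of $o$. These tuples form a compact set. For any one of them, keep one line for each side of its intersection. For all nearby tuples, the corresponding lines bound a polygon with nearby vertices. A finite cover of the compact set now gives $G$, with $C_1=3C_0$ and a uniform $c>0$.

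The polygon $G$ is made up of cells, with exactly one *corner cell* at each vertex. Cells have diameter at most $\lambda R^{1/3}=o(r)$. So corner cells have disjoint closures, miss $B(o,r)$, and touch only the two sides of $G$ at their own vertex.

Define $\sigma'$ by painting every cell of $G$ black, with one exception. A corner cell keeps its colour if its two neighbours at the vertex, across the sides of $G$, are both white. We check that no new X-node arises.

- At an interior node of $G$, at most one of the four cells is white.
- At a node on a side of $G$, other than a vertex, the two inner cells are adjacent. Either both are black, or one is a white corner cell. In the latter case its neighbour across that side is also white. Either way, two adjacent cells agree.
- At a vertex, either nothing changes, or the corner cell and one of its neighbours are both black.

All weights are at most $1$, and those of nodes other than X-nodes are at least $\delta^2$. So $w_n(\sigma')\ge\delta^2w_n(\sigma)$ at each of the at most $Cr^2$ affected nodes. The map $\sigma\mapsto\sigma'$ preserves $F$ and is at most $2^{Cr^2}$-to-one. The claim follows from (1) in a sufficiently large polygon. $\square$

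Let $Q\subseteq B(R/4)$ be a square or a rhombus with sides $s_1,\dots,s_4$. On each $s_i$ erect an outward rectangle $U_i$ of height $h$, with far side $s_i'$. The convex hull $Q^+$ of these rectangles is an octagon. It consists of $Q$, the rectangles, and four closed triangles, each within distance $h$ of a vertex of $Q$. Let $\Delta$ be the union of the triangles, and write $\zeta=\sigma_{\Delta\cup\partial Q^+}$.

Comparing (1) for $Q^+$, $Q$ and the $U_i$, and using (4) for the $s_i$, gives

$$
\mu(\sigma_{Q^+})=\mu(\sigma_Q)\,J(\sigma_\Delta)\prod_{i=1}^4\frac{\mu(\sigma_{U_i})}{\mu(\sigma_{s_i})}.
$$

Here $J$ is the product of the node weights in $\Delta$ and the boundary factors on $\Delta\cap\partial Q^+$, divided by the boundary factors on the lateral sides of the rectangles. The lateral sides have at most $Ch$ crossings, so $0\le J\le M$. Summing over the cells that lie inside the rectangles yields

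$$
\mu(\sigma_Q,\zeta)=\mu(\sigma_Q)\,J(\sigma_\Delta)\prod_{i=1}^4\mu(\sigma_{\partial U_i}\mid\sigma_{s_i}).\tag{8}
$$

**Proposition 1** *Let $\sqrt R\le r\le R/10$. Let $\tau$ be a colouring of the cells meeting $B(r)$, and $\xi$ a colouring of finitely many cells not contained in $B(3r)$. Then*

$$
\mu(\tau,\xi)\le M\mu(\tau)\mu(\xi).
$$

**Proof** Take for $Q$ a square of side $3r$ about the origin, with vertices $o_j$. Let $\mathcal B$ be the event that the following cells are black:

- all cells meeting $\Delta$;
- all cells that meet $\partial Q\cup\partial Q^+$ and are contained in some disc $B(o_j,2C_1h)$.

Apply Lemma 5 with radius $2C_1h$ at the four vertices in turn. Since $h=o(r)$, the cells specified by $\tau$ and $\xi$ are unaffected, and we obtain

$$
M^{-1}\mu(\tau,\xi)\le\mu(\tau,\xi,\mathcal B)\le\mu(\tau,\xi).\tag{9}
$$

Write $y$ for a colouring of $\partial Q^+$ and $y_i$ for its restriction to $s_i'$. By (8) and the Markov property across $\partial Q^+$,

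$$
\mu(\tau,\xi,\mathcal B)=J(\text{black})\sum_{\sigma_Q}\sum_y\mu(\sigma_Q)\,\mu(\xi\mid y)\prod_{i=1}^4\mu(y_i,\ \text{lateral sides of }U_i\text{ black}\mid\sigma_{s_i}).
$$

Here $\sigma_Q$ extends $\tau$, and both $\sigma_Q$ and $y$ are black where $\mathcal B$ requires. The two ranges of summation do not constrain one another. We put $\mu(\xi\mid y)=0$ if $\mu(y)=0$.

In each term, the event that $s_i$ and $s_i'$ carry the specified colours is preserved by painting black the cells contained in the discs $B(o_j,2C_1h)$. Apply Lemma 5 with radius $2h$ at the two ends of $s_i$, and then use (3). This shows that the $i$th factor of the product lies between $M^{-1}\mu(y_i)$ and $2\mu(y_i)$.

The double sum therefore factorises up to a factor $M$. With (9), we get nonnegative functions $f,g$ such that

$$
M^{-1}f(\tau)g(\xi)\le\mu(\tau,\xi)\le Mf(\tau)g(\xi)
$$

for all colourings $\tau,\xi$ of the two given sets of cells. It follows that $\mu(\tau,\xi)\mu(\tau',\xi')\le M^4\mu(\tau,\xi')\mu(\tau',\xi)$. Summing over $\tau'$ and $\xi'$ completes the proof. $\square$

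## 7 Loss of memory of the boundary condition

The factor $M$ is subexponential in $R$, so it can be absorbed by any exponentially small bound. We obtain such a bound in a thin rhombus. Its width is of order $\varepsilon R$, while its sweep needs only of order $\varepsilon^2R$ line births.

**Lemma 6** *There are constants $\varepsilon\in(0,1/20)$ and $c_1>0$, depending only on $\delta,\lambda$, and a rhombus $Q$ about the origin with half-diagonals $R/20$ and $\varepsilon R$, with the following property. Let the event $E$ prescribe the colours of some cells meeting $B(\varepsilon R/4)$. Let $g_i$ be a $[0,1]$-valued function of $\sigma_{s_i}$, and put $g=g_1g_2g_3g_4$. Then*

$$
|\operatorname{Cov}_\mu(\mathbf 1_E,g)|\le e^{-c_1R}.
$$

**Proof** In this proof $c$ and $C$ do not depend on $\varepsilon$. Let $k$ be the number of lines that hit $Q$ but miss its long diagonal. This is the total number of steps (S3) in the two sweeps.

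Suppose such a line has distance $u$ from the centre, and its normal makes an angle $\varphi$ with the long diagonal. Then

$$
(R/20)|\cos\varphi|<u\le\varepsilon R .
$$

For a fixed line and a uniformly random orientation of $Q$, this has probability at most $20\varepsilon$. At most $C\varepsilon R$ lines have $u\le\varepsilon R$. We may therefore choose an orientation, with no vertex on a line, for which $k\le C\varepsilon^2R$. A small further motion does not change $k$.

Consider the polynomial

$$
f(z)=\mu^z(\mathbf 1_Eg)-\mu^z(E)\,\mu^z(g).
$$

Write $g=g_+g_-$, where the two factors belong to the upper and lower halves of $\partial Q$. Extend them by zero to lists that do not come from colourings. Then

$$
\mu^z(\mathbf 1_Eg)=\sum_xm_{\Gamma_0}(x)\,\chi(x)\,(T_+g_+)(x)\,(T_-g_-)(x).
$$

Here $\chi$ is the indicator that the list $x$ on the diagonal agrees with $E$. The operator $T_\pm$ is the product of the step operators of one sweep, interspersed with indicators that check each prescribed colour when its cell is created.

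For $|z|\le1/\theta$, Lemma 1 and the Cauchy–Schwarz inequality bound this sum by $2^{k/2}$. The same bound holds for $\mu^z(E)$ and $\mu^z(g)$. Hence $|f(z)|\le2^{k+1}$ on this disc.

Now let $z\in[0,z_0]$. The inradius of $Q$ is at least $\varepsilon R/\sqrt2$. Let $G_1$ be the event that all ancestors of the cells prescribed by $E$ are contained in $B(\varepsilon R/2)$. Let $G_2$ be the event that no ancestor of a cell meeting $\partial Q$ is contained in that disc. By Lemma 2 with $r=\varepsilon R/5$, each of them fails with probability at most $e^{-c\varepsilon R}$.

The variable $\mathbf 1_E\mathbf 1_{G_1}$ is determined by the variables attached to cells contained in $B(\varepsilon R/2)$, and $g\mathbf 1_{G_2}$ by those attached to the other cells. So they are independent, and $|f(z)|\le4e^{-c\varepsilon R}$.

Lemma 3 now gives

$$
|f(1)|\le8\exp(-c\,\omega\,\varepsilon R+C\varepsilon^2R).
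$$

It remains to fix $\varepsilon$ small enough. $\square$

**Proof of Theorem 1** Property (3) was proved in Section 5. Take $Q$ and $E$ as in Lemma 6, and construct the frame $Q^+\subseteq B(R/10)$.

Fix a value of $\zeta$. Every cell specified by both $\sigma_Q$ and $\zeta$ meets $\partial Q$. So (8) gives

$$
\mu(E,\zeta)-\mu(E)\mu(\zeta)=J\cdot\operatorname{Cov}_\mu\Big(\mathbf 1_E,\prod_{i=1}^4g_i^\zeta(\sigma_{s_i})\Big).
$$

Here $g_i^\zeta(x)$ is zero if $x$ conflicts with $\zeta$. Otherwise it is the conditional probability, given $\sigma_{s_i}=x$, that the other three sides of $U_i$ are coloured as in $\zeta$.

By (3), $g_i^\zeta\le2\mu(\zeta_{s_i'})$. By Lemma 6, the displayed quantity is at most $Me^{-c_1R}\prod_i\mu(\zeta_{s_i'})$ in absolute value. There are at most $2^{Ch^2}\le M$ colourings of $\Delta$, so

$$
\sum_\zeta|\mu(E,\zeta)-\mu(E)\mu(\zeta)|\le Me^{-c_1R}.\tag{10}
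$$

Let $\xi$ be a colouring, of positive probability, of finitely many cells not contained in $B(R)$. Proposition 1 with $r=R/10$ gives $\mu(\zeta\mid\xi)\le M\mu(\zeta)$. By the Markov property across $\partial Q^+$ and (10),

$$
|\mu(E\mid\xi)-\mu(E)|\le\sum_\zeta\mu(\zeta\mid\xi)\,|\mu(E\mid\zeta)-\mu(E)|\le Me^{-c_1R}.\tag{11}
$$

We next turn this absolute error into a relative one. Let $r=c_2R$ with $c_2\le\varepsilon/20$, and take a square $S$ with $B(3r)\subseteq S\subseteq B(5r)$. There are at most $2^{Cr}$ colourings $y$ of $\partial S$, and (11) applies to each.

For a colouring $\tau$ of $B(r)$, Proposition 1 gives $\mu(\tau\mid y)\le M\mu(\tau)$ whenever $\mu(y)>0$. The Markov property across $\partial S$ then yields

$$
|\mu(\tau\mid\xi)-\mu(\tau)|\le\sum_y\mu(\tau\mid y)\,|\mu(y\mid\xi)-\mu(y)|\le M\,2^{Cc_2R}e^{-c_1R}\mu(\tau).
$$

For $c_2$ small and $R$ large, the right-hand side is at most $e^{-c_1R/2}\mu(\tau)$. Multiplying by $\mu(\xi)$ and summing over $\tau$ and $\xi$ proves **Ratio mixing** when $F$ depends on finitely many cells. The monotone class theorem extends it to all $F$.

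On $\Lambda$, the law $\mu_\Lambda^\xi$ is $\mu$ conditioned on such an event $F$, as noted in Section 2. This proves **Consistency under boundary conditions**.

Finally, let $\mathcal T$ be balanced, let $\nu$ be a Gibbs measure, and let $E$ depend on finitely many cells. Take for $\Lambda$ the cells contained in $B(R)$. For all large $R$,

$$
|\nu(E)-\mu(E)|\le\int|\mu_\Lambda^\xi(E)-\mu(E)|\,\nu(d\xi)\le e^{-cR}.
$$

Hence $\nu=\mu$. By ratio mixing, a tail event is independent of every such $E$, and hence of itself. This proves **Uniqueness**. $\square$

## 8 Examples

The two standard tessellations of Schreiber & van Lieshout (2010), the square lattice and the Poisson line process, are both covered.

**Proposition 2** *The following tessellations are balanced.*

1. *Any regular tessellation formed by finitely many families of equidistant parallel lines, with at least two directions.*
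2. *Almost every realisation of a stationary Poisson line process of finite positive intensity whose directional distribution is not a point mass.*

**Proof** In the first case, $d(x,y)$ differs by a bounded amount from a norm of $x-y$.

In the second case, the tessellation is almost surely regular, and $d(x,y)$ is Poisson with mean $\|x-y\|$ for some norm. Markov's inequality for $2^{\pm d(x,y)}$ shows that

$$
\tfrac12\|x-y\|-u\le d(x,y)\le2\|x-y\|+u
$$

fails with probability at most $2^{1-u}$. Likewise, a given unit disc is hit by more than $u$ lines with probability $O(2^{-u})$.

Take $u=R^{1/3}/10$. Apply these bounds to all pairs of points of $\mathbb Z^2\cap B(R+1)$ and to the unit discs about these points. By a union bound and the Borel–Cantelli lemma, almost surely they all hold for every large integer $R$. Moving two points of $B(R)$ to their nearest lattice points changes $d$ by at most $2u$. This gives (2) for all large $R$. $\square$

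In the Poisson case, the activities in $[\delta,1-\delta]$ may depend on the realised lines in any way.

The exponential order in Theorem 1 is optimal. Take points $x\in B(cR)$ and $y\in B(R)$, with the cell of $y$ not contained in $B(R)$. Let $E$ and $F$ be the events that their respective cells are black. By (4) and (2),

$$
\frac{\mu(E\cap F)}{\mu(E)\mu(F)}-1=\prod_{l\text{ separating }x,y}t_l\ \ge\ (\delta/2)^{2\lambda R+R^{1/3}}.
$$

The lower bound on the activities cannot simply be omitted. Take the square lattice with $\sum_l\pi_l<\infty$. By (1), the whole plane is black with probability

$$
\frac12\prod_l(1+\pi_l)^{-1}\prod_{n=l_1\cap l_2}(1-\alpha\pi_{l_1}\pi_{l_2})>0,
$$

and it is white with the same probability. So the tail event that all but finitely many cells are black is non-trivial. Conditioning $\mu$ on it gives a second Gibbs measure.

## 9 Discussion and conclusion

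On a balanced tessellation with activities bounded away from 0 and 1, the two-colour consistent polygonal field is determined by its local conditional distributions. One run of the free boundary dynamic representation therefore gives an approximate sample of the central part of a large domain under any admissible boundary condition, with exponentially small relative error.

Our constants deteriorate as $\delta\to0$, so the argument does not pass to the continuum Arak process. The copying description behind Lemma 2 uses that there are two colours, and we have not proved the corresponding theorem for three or more. Nor do we treat fields with an added data term, or the influence of the boundary condition on cells close to the boundary. These questions remain for further work.
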